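# Weak Adversarial Robustness Cannot Be Boosted in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting rests on Schapire's theorem that efficient weak learning implies efficient strong learning. The known analogues for adversarial robustness assume a way of telling which examples a predictor classifies robustly. We show that without this assumption the theorem is false. If one-way functions exist, then for $\ell_p$ perturbations and any constants $0<\varepsilon'<\varepsilon<1/2$, some binary concept class can be learned in polynomial time to robust error $\varepsilon$ on every realizable distribution, yet no polynomial-time algorithm learns it to robust error $\varepsilon'$. We then determine how much of the perturbation radius must be given up to restore boosting. In dimension $d$, every weak robust learner can be boosted, with no attack oracle, after dividing the radius by $O(d^{\max\{1/2,1/p\}})$. Assuming indistinguishability obfuscation and injective one-way functions, this exponent is optimal. With any smaller exponent, even a small constant improvement in the error can be infeasible.

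## 1 Introduction

Accurate classifiers can often be fooled by small perturbations of their inputs (Szegedy et al., 2014). The usual remedy, adversarial training (Madry et al., 2018), is expensive and leaves much of the test data vulnerable. In standard learning, a moderately good algorithm is all one needs. A polynomial-time learner that has error below $1/2-\gamma$ on every distribution can be converted into one with arbitrarily small error (Schapire, 1990). Montasser et al. (2020) asked for a theory of boosting in the adversarial setting.

Abernethy, Awasthi and Kale (2021) proposed such a theory, with the aim of making robust training both fast and provable. They showed that a suitable vote of weakly robust predictors is perfectly robust on the training set. To compute this vote, the booster has to put more weight on the examples at which earlier predictors can be attacked. As they point out, finding those examples is NP-hard in general, and their extension to this case assumes an approximate *checker* for robustness. The counterpart of Schapire's theorem was therefore left open:

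> *Does polynomial-time weak robust learning imply polynomial-time strong robust learning?*

The hardness of checking does not answer this question. A strong learner may inspect the code of the weak learner, and it need not reweight examples or check anything. The known hardness results for robust learning do not answer it either, since their tasks are not even weakly robustly learnable. A counterexample requires a public algorithm that succeeds on *every* distribution, including the distribution concentrated on its own earlier mistakes.

**Robust boosting is impossible in polynomial time.** Assuming only one-way functions, we construct a class that is efficiently learnable to 99% robust accuracy but not to 99.01% (Theorem 1). These two numbers can be replaced by any two distinct constants between $1/2$ and $1$. The lower bound holds against all efficient learners, with no restriction on the form of their predictors. The attack behind it is efficient given the target concept and does not look at the learned predictor.

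**The optimal loss in radius.** Let $\kappa=\max\{1/2,1/p\}$. Any multiclass learner with robust error below $1/2$ at radius $\delta$ can be boosted to arbitrarily small robust error at radius $\delta/(25d^{\kappa})$ (Theorem 2). The booster only evaluates the weak predictors. Under indistinguishability obfuscation and injective one-way functions, the impossibility result persists at radius $\delta/d^{\kappa-\alpha}$ for every $\alpha>0$ (Theorem 3). For $\ell_2$ and $\ell_\infty$ perturbations, the worst-case price of boosting is thus a factor of essentially $\sqrt d$ in the radius.

## 2 Related Work

Boosting of the robust loss is used by Montasser et al. (2019) and developed for multiclass problems by Abernethy et al. (2021). Zhang et al. (2022) weaken the condition on the base class by reweighting all perturbations of the data. Blum et al. (2022) boost accurate learners that are robust on a small fraction of the data, at half the radius. They also give a statistical counterexample at robust accuracy $1/2$. Above $1/2$, which is our regime, there is no statistical obstruction. All these methods search or sample over perturbation sets. Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained robust sample complexity linear in the VC dimension. Montasser's algorithm calls a robust empirical risk minimizer, and its boosting-based agnostic version is efficient provided that the robust loss can also be evaluated efficiently.

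Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks that are easy to learn but on which no nontrivial robust accuracy is efficiently achievable. We borrow their device of giving an example two copies of its label, one fragile and one cryptographically masked. Adversarial examples that exist but cannot be found appear in Garg et al. (2020) and Goldwasser et al. (2022). The closest impossibility result for boosting that we know is that of Kalai and Servedio (2005), who use one-way functions to rule out *black-box* boosting below the label noise rate. Our data are noiseless, and we rule out every algorithm.

Theorem 2 is an application of randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019), with noise in the style of Kindler et al. (2008). The lower bounds use the codes of Parvaresh and Vardy (2005) and Guruswami et al. (2009), and a hidden-trigger argument in the style of Sahai and Waters (2014). Lemma 2 is a list-decoding statement in the spirit of Ta-Shma and Zuckerman (2004). Its proof uses polynomial upper approximations of thresholds, as in Diakonikolas et al. (2010), and adapts the level-$k$ inequality (see O'Donnell, 2014).

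## 3 Boosting framework

Inputs lie in $\mathbb Q^d$ and labels lie in a fixed finite set, which is $\{0,1\}$ in the lower bounds. Fix $p\in[1,\infty]$, rational or infinite, and let $B_p(\delta)=\{z\in\mathbb Q^d:\|z\|_p\le\delta\}$. A *predictor* is a program that maps inputs to labels in time polynomial in its own length and that of the input. Its robust error on a distribution $D$ is
$$R_\delta(h,D)=\Pr_{(x,y)\sim D}\big[\exists z\in B_p(\delta):\ h(x+z)\ne y\big].$$

Statements about the size parameter $\lambda$ are meant for all large $\lambda$. *Negligible* means $\lambda^{-\omega(1)}$, and cryptographic primitives are secure against polynomial-size circuits. Proofs are collected in Appendix A.

### 3.1 Weak and strong robust learning

A *concept class* is a sequence of sets $C_\lambda$ of functions on $\mathbb Q^d$, where $\lambda\le d\le\mathrm{poly}(\lambda)$. We rescale the original perturbation radius to $1$. A distribution $D$ is *realizable* if $R_1(c,D)=0$ for some $c\in C_\lambda$.

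**Definition 1 ($(\varepsilon,\rho)$-Learner).** An $(\varepsilon,\rho)$-learner receives $\lambda$, a confidence parameter $\beta$, samples from an arbitrary realizable $D$, and a bound $b$ on the bit length of points in the support of $D$. It runs in time $\mathrm{poly}(\lambda,b,1/\beta)$, and with probability at least $1-\beta$ it outputs a predictor $h$ with $R_\rho(h,D)\le\varepsilon$.

A $(\frac{1-\gamma}{2},1)$-learner is the polynomial-time PAC form of the robust one-vs-all weak learner of Abernethy et al. (2021). For two labels, their one-vs-all and pairwise conditions coincide.

**Definition 2 ($(\varepsilon,\rho)$-Hardness).** A class is $(\varepsilon,\rho)$-hard if there is a random choice of a realizable $D$, with $b=\mathrm{poly}(\lambda)$, such that every polynomial-size circuit given samples from $D$ has negligible probability of outputting an $h$ with $R_\rho(h,D)\le\varepsilon$.

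Hardness is preserved when $\varepsilon$ decreases or $\rho$ increases. Our main result is the following.

**Theorem 1.** *Assume that one-way functions exist. For all constants $0<\varepsilon'<\varepsilon<1/2$, there is a binary concept class that has an $(\varepsilon,1)$-learner and is $(\varepsilon',\rho)$-hard, where $\rho<1$ is a constant depending only on $p$.*

Here is the idea. Each example has an identifier $u$ and carries its label masked by a secret key $s$. It also carries an unmasked copy of the label. This copy is fragile if $u$ lies in a set $W$ of density about $\theta$, and robust otherwise, but the two cases look alike. The set $W$ is determined by $s$ in such a way that *any* spread-out distribution that overweights $W$ gives $s$ away. So for every distribution, either the fragile examples have little mass or the learner can recover the key. Uniform identifiers, however, reveal nothing about $s$, and a booster cannot reweight towards a set that it cannot recognize.

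### 3.2 Hidden sets that are revealed by reweighting

Throughout, $q$ is a power of two for which $q^{1/2}$, $q^{1/3}$ and $q^{1/p}$ are integers. Such a $q$ exists within a constant factor of any target value. We use a known list-recovery result.

**Lemma 1 (Parvaresh and Vardy, 2005; Guruswami et al., 2009).** *Fix $m$, and let $2\le a\le q$. Each $\sigma\in\{0,1\}^\lambda$ can be assigned a set $\Gamma(\sigma)\subset\mathbb F_q^{m+1}$, with exactly one point for each value of the first coordinate, so that the following holds. Given $T\subseteq\mathbb F_q^{m+1}$ with $|T|<a^m$, one can compute a list containing every $\sigma$ with $|T\cap\Gamma(\sigma)|\ge\lambda ma$. Both $\Gamma(\sigma)$ and the list are computable in deterministic time $\mathrm{poly}(\lambda,q)$.*

The next lemma is what makes the weak learner distribution-free. In part (b), the set $U$ may depend arbitrarily on both $g$ and $s$.

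**Lemma 2.** *Fix rational $\theta,\eta\in(0,1)$. There are sets $W_{g,s}\subseteq\{0,1\}^\lambda$, indexed by strings $g$ of length $\mathrm{poly}(\lambda)$ and $s\in\{0,1\}^\lambda$, with membership decidable in polynomial time. There are also a polynomial-time algorithm $\mathsf{List}$ and a number $N_0=\mathrm{poly}(\lambda)$ such that:*

*(a) For each $s$, all but a negligible fraction of $g$ satisfy $|W_{g,s}|\ge(\theta-\eta)2^\lambda$.*

*(b) All but a negligible fraction of $g$ are good, in the following sense: for every $s$ and every $U\subseteq\{0,1\}^\lambda$ with $|U|\ge N_0$ and $|U\cap W_{g,s}|\ge(\theta+\eta)|U|$, we have $s\in\mathsf{List}(g,U)$.*

### 3.3 Fragile encodings that look robust

**Definition 3 (Decoy scheme).** A decoy scheme with gap $\Delta$ consists of three polynomial-time algorithms. The sampler $\mathsf{Plain}(y)$ takes a bit and outputs a vector in $\mathbb Q^{n+1}$, where $\lambda\le n\le\mathrm{poly}(\lambda)$. The sampler $\mathsf{Twin}$ outputs a pair $(w^0,w^1)$ of such vectors. The deterministic algorithm $\mathsf{Read}$ maps vectors to $\{0,1,\bot\}$. For each $y\in\{0,1\}$:

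1. With probability at least $1-2^{-2\lambda}$, the output $w$ of $\mathsf{Plain}(y)$ is *readable*, meaning that $\mathsf{Read}(w+z)=y$ for all $z\in B_p(1)$.
2. The vector $w^y$, taken alone, is computationally indistinguishable from $\mathsf{Plain}(y)$.
3. Always $\|w^0-w^1\|_p\le\Delta$.

The scheme is *cautious* if always $\mathsf{Read}(w^y+z)\in\{y,\bot\}$ for all $z\in B_p(1)$.

**Lemma 3.** *If one-way functions exist, there is a cautious decoy scheme whose gap is a constant smaller than $2$ that depends only on $p$.*

An *indistinguishability obfuscator* is an efficient randomized compiler that always preserves the function computed by a circuit, and that maps equivalent circuits of equal size to computationally indistinguishable distributions. Jain et al. (2021) construct one from well-studied assumptions.

**Lemma 4.** *If indistinguishability obfuscators and injective one-way functions exist, then for every $\alpha>0$ there is a decoy scheme with gap at most $(n+2)^{-\kappa+\alpha}$.*

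### 3.4 A class that cannot be boosted

One-way functions yield pseudorandom generators and pseudorandom functions of any polynomial output length (Håstad et al., 1999; Goldreich et al., 1986). Let $F$ and $F'$ be pseudorandom functions with $\lambda$-bit keys and inputs, where $F$ outputs one bit. For a tuple of strings of fixed lengths, let $\mathsf{num}(\cdot)$ be five times the integer whose binary expansion is their concatenation. A coordinate holding this number can be decoded exactly after any perturbation in $B_p(1)$.

Fix $\theta$, $\eta$ and a decoy scheme, and let $d=n+2$. A *key* is a tuple $(g,s,K,\omega)$, and we write $W=W_{g,s}$. For each identifier $u\in\{0,1\}^\lambda$, split the string $F'_K(u)\oplus\omega$ into a label $y_u$, a string $r_u\in\{0,1\}^\lambda$, and coins for the decoy scheme. Using these coins, let $w_u=\mathsf{Plain}(y_u)$ if $u\notin W$, and let $w_u$ be the component $w^{y_u}$ of $\mathsf{Twin}$ if $u\in W$. Put
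$$x_u=\big(\mathsf{num}(g,\,u,\,r_u,\,y_u\oplus F_s(r_u)),\ w_u\big).$$

The concept $c$ of this key equals $y_u$ on $x_u+B_p(1)$. Outside these balls it equals the parity of the reduced denominator of the first coordinate, so it takes both values on every open set there. The centers $x_u$ are at distance at least $5$ from one another. Hence a unit ball with any other center contains an open set outside all the balls. It follows that $R_1(c,D)=0$ exactly when $D$ is supported on the pairs $(x_u,y_u)$.

The class $C^{\theta,\eta}$ consists of the concepts whose keys are *valid*, meaning that $g$ is good and $w_u$ is readable for every $u\notin W$. Because of $\omega$, the coins of each fixed $u$ are exactly uniform under a uniform key. A union bound over $u$ shows that a uniform key is valid except with negligible probability.

**Lemma 5.** *The class $C^{\theta,\eta}$ has a $(\theta+2\eta,1)$-learner. If the decoy scheme is cautious, it has a $(\theta/2+2\eta,1)$-learner.*

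**Lemma 6.** *The class $C^{\theta,\eta}$ is $(\theta/2-4\eta,\Delta/2)$-hard. If $\theta+2\eta\le1/2$, it is also $(\theta-6\eta,\Delta)$-hard.*

Theorem 1 follows from Lemmas 3, 5 and 6.

### 3.5 Robust boosting without a checker

Boosting becomes possible again at a much smaller radius. If a predictor is robust at $x$, then it is correct on all small random perturbations of $x$. That weaker property is easy to test, and it makes a smoothed version of the predictor robust near $x$.

**Theorem 2.** *Suppose that a class, with any number of labels, has a $(1/2-\gamma,1)$-learner. Then for every $\varepsilon>0$ it has an $(\varepsilon,d^{-\kappa}/25)$-learner, whose running time is also polynomial in $1/\varepsilon$ and $1/\gamma$. It uses the weak learner and its predictors only as black boxes.*

Lemmas 4, 5 and 6 show that the exponent cannot be improved, however little accuracy one asks to gain.

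**Theorem 3.** *Assume that indistinguishability obfuscators and injective one-way functions exist. For all constants $\alpha>0$ and $0<\varepsilon'<\varepsilon<1/2$, there is a binary concept class that has an $(\varepsilon,1)$-learner and is $(\varepsilon',d^{-\kappa+\alpha})$-hard.*

Two coordinates of our examples hold integers with polynomially many bits. One can instead store those strings one bit per coordinate, so that every coordinate has $O(\log d)$ bits. This leaves Theorem 1 unchanged. It increases $d$ polynomially, so in that representation Theorem 3 gives hardness at radius $d^{-\Omega(1)}$ rather than with the sharp exponent.

## 4 Conclusion

Weak and strong robust learnability are equivalent statistically, but not in polynomial time. The checker assumed in the theory of robust boosting cannot be removed in general, and working without one costs a factor of essentially $d^{\max\{1/2,1/p\}}$ in the radius. Our classes are cryptographic constructions, so they do not preclude boosting for particular architectures. They show that such guarantees must use more than the weak learning condition. It remains open whether Theorem 3 holds without obfuscation, and whether it holds with the sharp exponent for low-precision inputs.

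## A Proofs

We begin with the two decoding lemmas. The first argument is the known one, included so that the parameters can be checked.

**Proof of Lemma 1.** Fix an irreducible $E\in\mathbb F_q[Y]$ of degree $\lambda$. Let $P$ be the polynomial of degree less than $\lambda$ with coefficient vector $\sigma$, and put $P_i=P^{a^i}\bmod E$. Define
$$\Gamma(\sigma)=\{(t,P_0(t),\dots,P_{m-1}(t)):t\in\mathbb F_q\}.$$
Since $|T|<a^m$, linear algebra gives a nonzero polynomial $Q$ in $m$ variables, of degree less than $a$ in each, that vanishes on the last $m$ coordinates of every point of $T$.

Suppose that $|T\cap\Gamma(\sigma)|\ge\lambda ma$. Then $Q(P_0(Y),\dots,P_{m-1}(Y))$ has at least $\lambda ma$ roots and smaller degree, so it is zero. Reducing modulo $E$, we find that $P$ is a root of $Q(Z,Z^a,\dots,Z^{a^{m-1}})$ in the field $\mathbb F_q[Y]/(E)$. This univariate polynomial is nonzero and has degree less than $a^m$. Output those of its roots that have coefficients in $\{0,1\}$. In characteristic two, finding $E$ and finding roots both take deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). ∎

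**Proof of Lemma 2.** Let $Z$ be a standard Gaussian, and choose a rational $\tau$ with $|\Pr[Z\ge\tau]-\theta|\le\eta/8$.

*Step 1: an upper approximation.* There is a polynomial $\varphi$ with
$$\varphi(t)\ge\mathbf 1[t\ge\tau]\ \text{ for all real } t,\qquad \mathbb E\,\varphi(Z)\le\theta+\eta/4 .$$
To see this, take $L$ large. By the Weierstrass theorem there is a nonnegative trigonometric polynomial $f$, of period $4L$, that dominates the indicator on $[-L,L]$ and satisfies $\mathbb Ef(Z)+L^{-2}<\theta+\eta/4$. Then $f(t)+t^2/L^2$ dominates the indicator everywhere. For some constant $A$ we have $|f^{(j)}|\le A^j$ for all $j\ge1$. Replace $f$ by its Taylor polynomial of degree $2j-1$ plus $(At)^{2j}/(2j)!$. This can only increase $f$, and it increases the Gaussian mean by at most $2A^{2j}/(2^jj!)$, which tends to zero.

Let $\ell$ be the degree of $\varphi$. It depends only on $\theta$ and $\eta$.

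*Step 2: the sets.* Apply Lemma 1 with $m=2$, $q=\Theta(\lambda^{3\ell+4})$ and $a=q^{2/3}$. Write $I=\mathbb F_q^3$. Let $\mathcal J$ be the family of nonempty subsets of $I$ of size at most $\ell$, and let $N=|\mathcal J|$. The string $g$ describes a polynomial of degree less than $N$ over the field with $2^{|I|}$ elements. We view it as a map $g:\{0,1\}^\lambda\to\{\pm1\}^I$. For uniform $g$, its values are uniform and $N$-wise independent. Set
$$W_{g,s}=\Big\{u:\ \sum_{j\in\Gamma(s)}g(u)_j\ge\tau\sqrt q\Big\},\qquad N_0=\lceil N^{3/2}\rceil .$$
By the central limit theorem, each $u$ lies in $W_{g,s}$ with probability at least $\theta-\eta/2$. Pairwise independence and Chebyshev's inequality give (a).

*Step 3: every large set has small moments.* For $U\subseteq\{0,1\}^\lambda$ and $J\in\mathcal J$, let
$$M_J=\frac1{|U|}\sum_{u\in U}\prod_{j\in J}g(u)_j .$$
Identify a unit vector $P\in\mathbb R^{\mathcal J}$ with the polynomial $P(\xi)=\sum_JP_J\prod_{j\in J}\xi_j$. Then $|P|\le\sqrt N$ on $\{\pm1\}^I$. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $\|P\|_{2\lambda}\le(2\lambda-1)^{\ell/2}\|P\|_2$ under the uniform distribution. With $t_0=2(2\lambda)^{\ell/2}$, Markov's inequality gives $\Pr[|P(\xi)|>t_0]\le2^{-2\lambda}$.

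By $N$-wise independence, the probability that some $N$ distinct identifiers all satisfy $|P(g(u))|>t_0$ is at most $2^{\lambda N}2^{-2\lambda N}$. Fix a $1/2$-net of the unit sphere of size at most $5^N$. With probability at least $1-(5/2^\lambda)^N$, this event occurs for no $P$ in the net. We show that every such $g$ is good.

If $|U|\ge N_0$, each $P$ in the net satisfies
$$\langle P,M\rangle=\frac1{|U|}\sum_{u\in U}P(g(u))\le t_0+\frac{N\sqrt N}{|U|}\le t_0+1.$$
Some $P$ in the net has $\langle P,M\rangle\ge\|M\|_2/2$. Therefore, for all such $U$ simultaneously,
$$\sum_{J\in\mathcal J}M_J^2\le\Lambda:=4(t_0+1)^2=O(\lambda^\ell).\tag{1}$$

*Step 4: decoding.* Let $\psi(\xi)=\varphi\big(q^{-1/2}\sum_{j\in\Gamma(s)}\xi_j\big)$. The moments of normalized sums of random signs converge to Gaussian moments. Hence $\mathbb E\psi\le\theta+\eta/2$, and $\mathbb E\psi^2\le C^2$ for an integer constant $C$. The algorithm $\mathsf{List}(g,U)$ applies Lemma 1 to
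$$T=\Big\{j\in I:\ \sum_{J\ni j}M_J^2>\frac{\eta^2}{16C^2q}\Big\},$$
and returns the empty list if $|T|\ge a^2$. When $|U|\ge N_0$, inequality (1) gives $|T|=O(\lambda^\ell q)<a^2$.

Suppose also that $|U\cap W_{g,s}|\ge(\theta+\eta)|U|$. Then the average of $\psi(g(u))$ over $U$ is at least $\theta+\eta$. In terms of Fourier coefficients,
$$\frac\eta2\le\sum_{J\in\mathcal J,\ J\subseteq\Gamma(s)}\hat\psi(J)\,M_J .$$
The sets $J\subseteq\Gamma(s)$ that contain a point outside $T$ satisfy $\sum M_J^2\le q\cdot\eta^2/(16C^2q)$. By Cauchy–Schwarz they contribute at most $\eta/4$.

Let $t=|T\cap\Gamma(s)|$. For $J\subseteq\Gamma(s)$, the coefficient $\hat\psi(J)$ depends only on $|J|$. Also $\binom ti/\binom qi\le t/q$ for $1\le i\le\ell$. So the remaining sets satisfy $\sum\hat\psi(J)^2\le C^2t/q$, and by (1) they contribute at most $C\sqrt{\Lambda t/q}$. It follows that
$$t\ge\frac{\eta^2q}{16C^2\Lambda}=\Omega(\lambda^{4/3}q^{2/3}),$$
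which exceeds $2\lambda a$. By Lemma 1, the list contains $s$. ∎

Next we construct the two decoy schemes.

**Proof of Lemma 3.** We first give maps $E_0,E_1:\{0,1\}^\lambda\to\mathbb Q^n$ with two properties:

- $\|E_0(\pi)-E_1(\pi')\|_p\le\Delta$ for all $\pi,\pi'$, where $\Delta<2$ is a constant.
- From any vector within distance $1$ of $E_y(\pi)$, one can efficiently compute a list containing $\pi$, without knowing $y$.

For $p=\infty$, regard $\pi$ as a vector of signs. Put $E_0(\pi)=(\frac32\pi,0)$ and $E_1(\pi)=(0,\frac32\pi)$. Then $\Delta=3/2$, and the list consists of the sign patterns of the two halves.

For $p<\infty$, apply Lemma 1 with $m=2$, $q=\Theta(\lambda^4)$ and $a=q^{2/3}$. Write $\Gamma(\pi)=\{(t,v_t):t\in\mathbb F_q\}$. Let $H_v$, for $v\in\mathbb F_q^2$, be the rows of a Hadamard matrix of order $q^2$. Let $C(\pi)\in\{\pm1\}^n$ be the concatenation of the blocks $H_{v_t}$, so that $n=q^3$. Fix a rational $A\in(1,2^{1/p})$ and put
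$$E_0(\pi)=E_1(\pi)=An^{-1/p}C(\pi).$$
Two codewords differ in at most $n/2$ places, so we may take $\Delta=2A\,2^{-1/p}<2$.

Given a vector within distance $1$ of $E_y(\pi)$, multiply it by $n^{1/p}/A$ and clip its coordinates to $[-1,1]$. By Hölder's inequality, the result $\xi$ satisfies $\|\xi-C(\pi)\|_1\le n/A$. Thus $\langle\xi,C(\pi)\rangle\ge2\zeta n$, where $\zeta=(1-1/A)/2$. Writing $\xi_t$ for the blocks of $\xi$, let
$$T=\{(t,v):\langle\xi_t,H_v\rangle\ge\zeta q^2\}.$$
Parseval's identity gives $|T|\le q/\zeta^2<a^2$, and averaging gives $|T\cap\Gamma(\pi)|\ge\zeta q\ge2\lambda a$. Lemma 1 now provides the list.

Let $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ be a pseudorandom generator. The scheme is as follows.

- $\mathsf{Twin}$ draws independent uniform $\pi^0,\pi^1$, sets $\tau_y=G(\pi^y)$, and outputs $w^y=(\mathsf{num}(\tau_0,\tau_1),E_y(\pi^y))$ for $y=0,1$.
- $\mathsf{Plain}(y)$ generates $w^y$ in the same way, except that $\tau_{1-y}$ is uniform.
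- $\mathsf{Read}$ recovers $\tau_0,\tau_1$ and computes the list. If exactly one of the two strings has a preimage in the list, it outputs the index of that string. Otherwise it outputs $\bot$.

Property 2 follows from the security of $G$, and property 3 holds by construction. After any perturbation in $B_p(1)$, the list contains $\pi^y$, so the scheme is cautious. A uniform $\tau_{1-y}$ has no preimage at all with probability at least $1-2^{-2\lambda}$, which gives property 1. ∎

**Proof of Lemma 4.** Fix $m\ge3$ with $3/(m+1)<\alpha$. Apply Lemma 1 with $q=\Theta(\lambda^m)$ and $a=\lfloor q/(2\lambda m)\rfloor$. Let $n=q^{m+1}$, and identify $[n]$ with $\mathbb F_q^{m+1}$. Put $L=\lfloor a^m/2\rfloor=\Theta(q^{m-1})$, so that $L+q<a^m$.

*Reduction to Hamming distance.* For $p\le2$, let $b_1,\dots,b_n$ be the standard basis. For $p>2$, let them be the rows of a Hadamard matrix multiplied by $n^{-1/p}$. In both cases $\|b_j\|_p=1$, and
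$$z=\sum_jz_jb_j\in B_p(1)\quad\Longrightarrow\quad\sum_j|z_j|^{1/\kappa}\le1.$$
For $p>2$ this follows from orthogonality and the inequality $\|z\|_2\le n^{1/2-1/p}\|z\|_p$.

Choose a power of two $t\in[2L^{-\kappa},4L^{-\kappa}]$, and embed $X\in\{0,1\}^n$ as $E(X)=t\sum_jX_jb_j$. Given a vector within distance $1$ of $E(X)$, threshold its coefficients at $t/2$ to obtain $Z\in\{0,1\}^n$. Then $Z$ differs from $X$ in at most $(2/t)^{1/\kappa}\le L$ places.

*The scheme.* Let $\mathcal O$ be the obfuscator. All circuits below are padded to a common size, and $\mathrm{dist}$ denotes Hamming distance.

- $\mathsf{Plain}(y)$ draws a uniform $X$ and outputs $(\mathsf{num}(\mathcal O(P_{X,y})),E(X))$. Here $P_{X,y}(Z)$ equals $y$ if $\mathrm{dist}(Z,X)\le L$, and $\bot$ otherwise.
- $\mathsf{Twin}$ draws uniform $X^0\in\{0,1\}^n$ and $\sigma\in\{0,1\}^\lambda$, and sets $X^1=X^0\oplus\mathbf 1_{\Gamma(\sigma)}$. Let $Q_{X^0,X^1}(Z)$ be the index of the nearer of $X^0,X^1$, with ties going to $0$, if that point is within distance $L$ of $Z$. Otherwise let it be $\bot$. Using a single obfuscation, output $w^y=(\mathsf{num}(\mathcal O(Q_{X^0,X^1})),E(X^y))$ for $y=0,1$.
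- $\mathsf{Read}$ recovers the circuit, computes $Z$, and evaluates the circuit on $Z$.

Every output of $\mathsf{Plain}$ is readable. The gap is at most
$$tq=O(q^{1-\kappa(m-1)})=O(n^{-\kappa+3/(m+1)}),$$
which is below $(n+2)^{-\kappa+\alpha}$.

*Indistinguishability.* Fix $y$ and write $X=X^y$. This string is uniform and independent of $\sigma$. Suppose that $Q_{X^0,X^1}(Z)\ne P_{X,y}(Z)$. Then $Z$ is within distance $L$ of $X^{1-y}$, and it is at least as close to $X^{1-y}$ as to $X$. So the support $T$ of $Z\oplus X$ satisfies
$$|T|\le L+q<a^m,\qquad |T\cap\Gamma(\sigma)|\ge q/2\ge\lambda ma .$$
Thus on every input where the two circuits differ, Lemma 1 applied to $T$ lists $\sigma$.

Let $f$ be an injective one-way function, and let $r\in\{0,1\}^\lambda$ be uniform. For a bit $e$, define a circuit $S_e$ in which only $X$, $y$, $f(\sigma)$, $r$ and $e$ are hardwired. On input $Z$ it computes $T$, and if $|T|<a^m$ it computes the list. If some listed $\sigma'$ satisfies $f(\sigma')=f(\sigma)$ and $\langle r,\sigma'\rangle=e$ modulo $2$, it evaluates $Q$ on $Z$ with $X^y=X$ and $X^{1-y}=X\oplus\mathbf 1_{\Gamma(\sigma')}$. In all other cases it outputs $P_{X,y}(Z)$.

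Let $e^*=\langle r,\sigma\rangle\bmod2$. Since $f$ is injective, $S_{e^*}$ is equivalent to $Q_{X^0,X^1}$, and $S_{1-e^*}$ is equivalent to $P_{X,y}$. By the theorem of Goldreich and Levin (1989), $(f(\sigma),r,e^*)$ is computationally indistinguishable from $(f(\sigma),r,1-e^*)$. Hence, jointly with $X$,
$$\mathcal O(Q_{X^0,X^1})\approx\mathcal O(S_{e^*})\approx\mathcal O(S_{1-e^*})\approx\mathcal O(P_{X,y}).$$
This is property 2. ∎

We now analyze the class $C^{\theta,\eta}$.

**Proof of Lemma 5.** A realizable $D$ is a distribution on the identifiers of some valid key. The learner reads $g$ from any example. For $s'\in\{0,1\}^\lambda$, let $h_{s'}$ be the predictor that decodes $(g,u,r,e)$ from the first coordinate and outputs $e\oplus F_{s'}(r)$. It is constant on each ball $x_u+B_p(1)$, so its robust error equals its ordinary error. For $s'=s$, both are zero.

Put $m_2=\lceil N_0/\theta+\eta^{-2}\ln(8/\beta)\rceil$ and $\zeta=\beta\eta^2/(8m_2^2)$. The learner runs as follows.

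1. Draw a sample $S_1$ of size $m_1$, specified below. Let $V$ be its set of identifiers.
2. Draw $m_2$ further examples. Let $U$ be the set of their identifiers that are not in $V$.
3. If $h_{s'}$ is consistent with $S_1$ for some $s'\in\mathsf{List}(g,U)$, output it.
4. Otherwise, draw a pairwise independent $\chi:\{0,1\}^\lambda\to\{0,1\}$ and output the following predictor. Decode $u$. If $u\in V$, return its stored label. If not, apply $\mathsf{Read}$ to the last $n+1$ coordinates and return the result, replacing $\bot$ by $\chi(u)$.

For a suitable $m_1=\mathrm{poly}(\lambda,1/\zeta)$, union bounds show that two events hold together with probability at least $1-\beta/2$. First, every identifier of mass greater than $\zeta$ is in $V$. Second, each of the $2^\lambda$ predictors $h_{s'}$ that is consistent with $S_1$ has error at most $\eta$. Fix such an $S_1$. Any output of Step 3 then has robust error at most $\eta$.

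Suppose that $D(W\setminus V)\ge\theta+2\eta$. In Step 2, the identifiers outside $V$ are distinct except with probability $m_2^2\zeta\le\beta/8$. By Hoeffding's inequality, at least $(\theta+\eta)m_2$ draws lie in $W\setminus V$, except with probability $\beta/8$. Then $N_0\le|U|\le m_2$ and $|U\cap W|\ge(\theta+\eta)|U|$. Since $g$ is good, $s$ is listed, and the learner stops at Step 3.

Suppose instead that $D(W\setminus V)<\theta+2\eta$. The predictor of Step 4 is robustly correct on every identifier outside $W\setminus V$. This proves the first claim.

If the scheme is cautious, that predictor is also robustly correct whenever $\chi(u)=y_u$. The mass of $\{u\in W\setminus V:\chi(u)\ne y_u\}$ has mean less than $\theta/2+\eta$ and variance at most $\zeta/4$. By Chebyshev's inequality it is at most $\theta/2+2\eta$, except with probability $\beta/8$. ∎

**Proof of Lemma 6.** Draw a uniform valid key, and let $D$ be uniform on the pairs $(x_u,y_u)$. At negligible cost we may use an unconditioned uniform key instead. Consider two attacks, both of which leave $x_u$ unchanged when $u\notin W$.

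- The *midpoint attack* replaces $w_u$ by $(w^0+w^1)/2$ when $u\in W$. It has radius at most $\Delta/2$.
- The *swap attack* replaces $w_u$ by $w^{1-y_u}$ when $u\in W$. It has radius at most $\Delta$.

Fix one of the attacks and a polynomial-size learner. In the *real experiment*, we train a predictor $h$, draw $\lambda$ fresh examples, attack them, and record the fraction $\hat e$ that $h$ misclassifies. By Hoeffding's inequality, the robust error of $h$ at the radius of the attack is at least $\hat e-\eta$, except with negligible probability.

*The ideal experiment.* We change the experiment twice. First, replace $F'_K$ by a random function. All sampled identifiers are distinct except with negligible probability, so we may then give each example independent uniform coins. Second, in every training example with $u\in W$, replace $w^y$ by $\mathsf{Plain}(y)$. For the swap attack, also replace each attacked test vector $w^{1-y}$ by $\mathsf{Plain}(1-y)$.

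In each of these replacements, the experiment uses only one member of the twin pair. Property 2 and a hybrid argument therefore apply. The reductions for both changes choose $g$ and $s$ themselves, and so can test membership in $W$. Thus the probability that $\hat e$ is below any fixed threshold changes negligibly.

In the resulting *ideal experiment*, the training sample can be generated from $g$ and an oracle for $F_s$, with no knowledge of $W$.

Define a *probe* $(w,y')$ as follows. The bit $y'$ is uniform. For the midpoint attack, $w$ is the midpoint of a fresh twin pair, independent of $y'$. For the swap attack, $w=\mathsf{Plain}(y')$. For $i\in\{0,1\}$, let
$$\mu_i(u)=\Pr_{r,(w,y')}\Big[h\big(\mathsf{num}(g,u,r,y'\oplus i\oplus F_s(r)),\,w\big)\ne y'\Big],$$
where $r$ is uniform. One trial of this event can be run using the oracle for $F_s$. Expectations below are over uniform $u$, for fixed $(g,s,h)$ in the ideal experiment.

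*Claim 1. Except with negligible probability, $\mathbb E|\mu_0-\mu_1|\le\eta$.*

Otherwise we distinguish $F_s$ from a random function. Choose $g$ and train $h$ using the oracle. Pick a uniform $u$, and estimate $\mu_0(u)$ and $\mu_1(u)$ from $\lambda$ trials each. Accept if the estimates differ by at least $\eta/4$.

Whenever $\mathbb E|\mu_0-\mu_1|>\eta$, at least an $\eta/2$ fraction of the $u$ have $|\mu_0(u)-\mu_1(u)|\ge\eta/2$. So with oracle $F_s$ we accept with non-negligible probability. With a random oracle, all the strings $r$ are distinct except with negligible probability, and then the masked bits are independent and uniform. The two estimates are then averages of independent trials with a common mean, so we accept with negligible probability. This proves the claim.

*Claim 2. If $\theta+2\eta\le1/2$, then except with negligible probability, $\mathbb E[\mu_0\,(2\cdot\mathbf 1_W-1)]\le\eta$.*

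Otherwise we use a different distinguisher. Choose $g$ and train $h$. Draw $\lceil2(N_0+\lambda)/\eta\rceil$ uniform identifiers, and run one trial with $i=0$ for each. Let $U$ be the set of identifiers whose trial results in an error. Accept if, for some $s'\in\mathsf{List}(g,U)$, the function $F_{s'}$ agrees with the oracle on $2\lambda$ fixed inputs.

A random oracle is accepted with probability at most $2^\lambda2^{-2\lambda}$. Now let the oracle be $F_s$, and suppose that the inequality in the claim fails. Then each draw is kept with probability greater than $\eta$, and a kept identifier lies in $W$ with probability greater than $1/2$. Except with negligible probability, $g$ is good, the draws are distinct, $|U|\ge N_0+\lambda$, and
$$|U\cap W|\ge(1/2-\eta)|U|\ge(\theta+\eta)|U|.$$
By Lemma 2(b), $s$ is listed and we accept. This proves the claim.

*The error of the attacks.* By Lemma 2(a), we may assume that $\mathbb E\mathbf 1_W\ge\theta-\eta$. Given $(g,s,h)$, the test trials of the ideal experiment are independent and have a common error probability $e$.

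For the midpoint attack, $w$ is independent of $y'$. Substituting $1-y'$ for $y'$ shows that $\mu_1=1-\mu_0$. By Claim 1,
$$e\ge\mathbb E[\mathbf 1_W\,\mu_0]\ge\tfrac12\mathbb E\mathbf 1_W-\tfrac12\mathbb E|\mu_0-\mu_1|\ge\theta/2-\eta .$$

For the swap attack, a test example with $u\notin W$ is misclassified with probability $\mu_0(u)$. If $u\in W$, its last part is $\mathsf{Plain}(y')$ and its true label is $y'\oplus1$, so it is misclassified with probability $1-\mu_1(u)$. By Claims 1 and 2,
$$\begin{aligned}e&=\mathbb E\big[(1-\mathbf 1_W)\mu_0+\mathbf 1_W(1-\mu_1)\big]\\&\ge\mathbb E\mathbf 1_W-\mathbb E[\mu_0(2\cdot\mathbf 1_W-1)]-\mathbb E|\mu_0-\mu_1|\ \ge\ \theta-3\eta .\end{aligned}$$

By Hoeffding's inequality, except with negligible probability, $\hat e$ is at least $\theta/2-2\eta$ for the midpoint attack and at least $\theta-4\eta$ for the swap attack. The same then holds in the real experiment. So the robust errors are at least $\theta/2-3\eta$ and $\theta-5\eta$ respectively, except with negligible probability. ∎

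**Proof of Theorems 1 and 3.** By shrinking the interval $(\varepsilon',\varepsilon)$, we may assume that its endpoints are rational. Put $\eta=(\varepsilon-\varepsilon')/20$.

For Theorem 1, use the cautious scheme of Lemma 3 and take $\theta=\varepsilon+\varepsilon'$. Then $\theta/2+2\eta<\varepsilon$ and $\theta/2-4\eta>\varepsilon'$. Lemmas 5 and 6 give the result with $\rho=\Delta/2<1$.

For Theorem 3, use the scheme of Lemma 4 and take $\theta=(\varepsilon+\varepsilon')/2$. Then $\theta+2\eta<\varepsilon<1/2$ and $\theta-6\eta>\varepsilon'$. Lemmas 5 and 6 give the result, since $\Delta\le d^{-\kappa+\alpha}$. ∎

It remains to analyze the booster.

**Proof of Theorem 2.** Put $\rho=d^{-\kappa}/25$. We run the weak learner with confidence parameter $1/2$. Its outputs have length at most some $b'=\mathrm{poly}(\lambda,b)$.

*The noise.* Choose a rational $t\in[d^{-1/p}/2,\,d^{-1/p}]$, and let $L=50d$. Write $\lfloor x\rceil$ for coordinatewise rounding to the grid $(t/L)\mathbb Z^d$. Let $\psi(i)=\max\{L-|i|,0\}$. The noise vector is $\nu=(t/L)(i_1,\dots,i_d)$, where the integers $i_j$ are independent with probabilities proportional to $\psi(i)^2$. Every coordinate of $\lfloor x\rceil+\nu-x$ has absolute value at most $t$, so this vector lies in $B_p(1)$.

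We have $\|\psi\|_2^2=L(2L^2+1)/3$, and the triangle inequality gives $\|\psi-\psi(\cdot+j)\|_2^2\le2Lj^2$. So shifting one coordinate by $j$ grid steps moves the square root of its probability vector by squared distance at most $3j^2/L^2$. This squared distance is subadditive over products, and its square root bounds total variation distance.

For $z\in B_p(\rho)$ we have $\|z\|_2\le d^{\kappa-1/p}\rho$. The total variation distance between $\lfloor x\rceil+\nu$ and $\lfloor x+z\rceil+\nu$ is therefore at most
$$\sqrt3\Big(\frac{\|z\|_2}{t}+\frac{\sqrt d}{L}\Big)\le\sqrt3\Big(\frac2{25}+\frac1{50}\Big)<0.2 .\tag{2}$$

*An efficient test.* Draw noise vectors $\nu_1,\dots,\nu_M$ once. Consider all triples $(h,v,y)$ in which $h$ has length at most $b'$, $y$ is a label, and $v=\lfloor x+z\rceil$ for some $x$ of bit length at most $b$ and some $z\in B_p(1)$. There are $2^{\mathrm{poly}(\lambda,b)}$ such triples. For polynomial $M$, with probability at least $1-\beta/3$, the frequency of $h(v+\nu_j)=y$ is within $0.1$ of its probability for all of them. Fix such noise vectors.

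Say that $(x,y)$ *passes* $h$ if $h(\lfloor x\rceil+\nu_j)=y$ for all $j$. If $h$ is robustly correct on $(x,y)$ at radius $1$, then $(x,y)$ passes $h$. Conversely, let $\bar h(x)$ be the plurality of the labels $h(\lfloor x\rceil+\nu_j)$. If $(x,y)$ passes $h$, then by (2), for every $z\in B_p(\rho)$, more than $1-0.1-0.2-0.1=0.6$ of the votes at $x+z$ go to $y$. So $\bar h$ is robustly correct on $(x,y)$ at radius $\rho$.

*Boosting.* We apply multiplicative weights (Freund and Schapire, 1996) to this test. Draw $m$ examples, each with initial weight $1$, and let $T=\lceil\gamma^{-2}\ln m\rceil$. Every reweighting of the sample is realizable. So in each round $i\le T$, by running the weak learner $O(\log(T/\beta))$ times, we find an $h_i$ that is passed by at least $1/2+\gamma$ of the weight. This succeeds in all rounds with probability at least $1-\beta/3$. Multiply the weights of passing examples by $1-\gamma$, and the others by $1+\gamma$.

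The final total weight is at most $m(1-2\gamma^2)^T\le m(1-\gamma^2)^{2T}$. An example that fails in at least half of the rounds would have weight at least $(1-\gamma^2)^{T/2}$, which is larger. So every training example passes a strict majority of the $h_i$.

There are at most $2^{(b'+1)T}$ possible sequences $h_1,\dots,h_T$, and the noise vectors are independent of the sample. Choose a polynomial $m$ with $\varepsilon m\ge(b'+1)T+\ln(3/\beta)$. By a union bound, with probability at least $1-\beta/3$, the examples that pass a strict majority of the $h_i$ have $D$-mass at least $1-\varepsilon$. On each such example, the plurality vote of $\bar h_1,\dots,\bar h_T$ is robustly correct at radius $\rho$. ∎
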